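# The Degraded Multiple-Access Wiretap Channel with Cooperative Encoders That Do Not Share Their Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders that know the same confidential message are usually treated as a single transmitter. This assumes that they also share the randomness of the wiretap code. We study the multiple-access wiretap channel (MAC-WT) when they do not.

First, we determine the secrecy capacity without common randomness of every degraded discrete memoryless MAC-WT. If the wiretap matrix has linearly independent rows, sharing the messages does not raise the secrecy sum rate at all. The capacity is a discontinuous function of the channel.

Second, for degraded channels with common randomness of limited rate, we give inner and outer bounds on the capacity-equivocation region. They coincide for erasure wiretappers. When the optimal distribution of the wiretapper's output is unique, they give the least rate of common randomness needed for full cooperation. In general neither bound is tight, and algebraic-geometry codes can reduce that rate by an arbitrarily large factor. As examples, we find the whole region of the degraded Gaussian channel, and a non-degraded binary channel whose secrecy capacity is positive only with common randomness.

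## I. Introduction

Secrecy over a noisy channel relies on randomized encoding. In Wyner's degraded wiretap channel [1], and in the general model of Csiszár and Körner [2], the transmitter chooses its codeword at random from a bin labelled by the message. The MAC-WT, in which two transmitters do this separately, was studied in [3], [4].

Dai, Vinck, Zhuang and Luo [5] considered the MAC-WT with *cooperative* encoders, each of which knows both messages. Their Definition 5 gives each encoder its own stochastic matrix and does not say how the two random choices are coupled. The codes for their Theorems 7 and 8 draw one random codeword and feed it to both encoders, which gives the secrecy capacity of a single transmitter. Transmitters that hold the same data need not hold the same fresh random bits, however. What is the secrecy capacity when the two stochastic matrices act independently?

The closest work is that of Wiese and Boche [6], who introduced the MAC-WT with a common message and common randomness of limited rate. They proved an achievable region and noted that they had no converse. Without common randomness, their region uses independent inputs and carries no common message. Lee and Khisti [7] bounded the secrecy capacity of a Gaussian diamond network whose relays have no private randomness. Li and Chen [8] found the common randomness needed in several Gaussian networks at the level of generalized degrees of freedom. Helal, Bloch and Nosratinia [9] derived achievable secrecy rates for cribbing encoders from resolvability.

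In this paper, we first answer the question for all degraded discrete memoryless channels (Theorem 1). Wyner's formula remains valid, but the input distribution must be a mixture of product distributions that all give the wiretapper the same output distribution. The main new part is the converse. The usual argument conditions on the wiretapper's past outputs, which makes the two inputs dependent. We condition instead on the wiretapper's outputs in independent repetitions of the whole transmission. Conditionally independent copies are a familiar tool for information inequalities [10].

We then allow common randomness of positive rate, and partial secrecy. We extend the common-message rate of [6] to an inner bound on the capacity-equivocation region, prove an outer bound, and give cases in which they meet (Theorems 2–4). Theorem 1 suggests that the inner bound might always be tight, but Theorem 5 shows that it is not. The construction follows Körner and Marton [11] in giving both encoders the same linear code. It also uses the multiplication property of packed and algebraic-geometric secret sharing [12], [13].

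We write $\mathbf X=(X_1,X_2)$ for the input pair, $\mathcal X=\mathcal X_1\times\mathcal X_2$ for its alphabet, and $\mathbf X_i$ for the pair sent at time $i$. A superscript $N$ denotes a sequence of length $N$, and $t^+=\max(t,0)$. Logarithms are binary unless stated otherwise. Auxiliary random variables are always conditionally independent of the channel outputs given $\mathbf X$.

Section II defines the model and gives the secrecy capacity without common randomness. Section III treats limited common randomness. Section IV contains binary and Gaussian examples, and Section V concludes. The longer proofs are in the appendices.

## II. Degraded MAC-WT without Common Randomness

**Definition 1 (Channel).** A MAC-WT is a memoryless channel $p(y,z|x_1,x_2)$. The receiver observes $Y^N$ and the wiretapper observes $Z^N$. The channel is *degraded* if $p(y,z|\mathbf x)=p(y|\mathbf x)p(z|y)$, and we then call $p(z|y)$ the *wiretap matrix*. All alphabets are finite, except in the Gaussian example.

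**Definition 2 (Encoders).** Both encoders know a uniformly distributed message $W$ and a finite-valued random variable $K$, the common randomness. Neither the receiver nor the wiretapper is given $K$. The inputs are drawn according to
$$p(x_1^N,x_2^N|w,k)=g_1(x_1^N|w,k)\,g_2(x_2^N|w,k).$$
Thus private randomness is free. As in [6], $K$ may depend on $W$, and its cost is $H(K|W)$. In the notation of [5], $W=(W_1,W_2)$, and only the sum of the two rates matters.

**Definition 3 (Decoder).** The decoder maps $Y^N$ to an estimate $\hat W$, and $P_e=\Pr\{\hat W\ne W\}$.

**Definition 4 (Achievable pair).** A nonnegative pair $(R,R_e)$ is achievable with common randomness rate $R_0$ if some sequence of codes satisfies $P_e\to0$ and
$$\frac{H(W)}N\to R,\qquad \liminf\frac{H(W|Z^N)}N\ge R_e,\qquad \limsup\frac{H(K|W)}N\le R_0 .$$
These pairs form the capacity-equivocation region $\mathcal R(R_0)$. The secrecy capacity $C_s(R_0)$ is the largest $R$ with $(R,R)\in\mathcal R(R_0)$. By a diagonal argument, the set of achievable triples $(R,R_e,R_0)$ is closed.

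Put $\Phi(\mathbf X|U)=I(\mathbf X;Y|U)-I(\mathbf X;Z|U)$, and write $\Phi(\mathbf X)$ when $U$ is constant. For a degraded channel,
$$0\le\Phi(\mathbf X|U,U')\le\Phi(\mathbf X|U), \tag{2.1}$$
because the last two terms differ by $I(U';Y|U)-I(U';Z|U)\ge0$. The two known benchmarks are
$$C_s(\infty)=\max_{p(x_1,x_2)}\Phi(\mathbf X),\qquad C_{\rm nc}=\max_{p(x_1)p(x_2)}\Phi(\mathbf X).$$
The first is Wyner's secrecy capacity. The second is the secrecy sum capacity of non-cooperative encoders [5, Corollaries 9 and 10].

We also use the function
$$F(r)=\max\{\Phi(\mathbf X|Q):\ X_1\to(Q,V)\to X_2,\ \ I(V;Z|Q)\le r\}. \tag{2.2}$$
By Carathéodory's theorem, for each value of $Q$ we may reduce $V$ to $|\mathcal X|+1$ values while preserving $p(\mathbf x|q)$ and $H(Z|V,Q=q)$. We may then reduce $Q$ to three values. The maximum is therefore over a compact set, and $F(r)\to F(0)$ as $r\downarrow0$.

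**Theorem 1.** For every degraded discrete memoryless MAC-WT,
$$C_s(0)=\max\big[I(X_1,X_2;Y)-I(X_1,X_2;Z)\big], \tag{2.3}$$
where the maximum is over all $p(v)p(x_1|v)p(x_2|v)$ such that **$V$ is independent of $Z$**. It suffices to take $|\mathcal V|\le|\mathcal X|$. Every smaller rate is achievable with $K$ constant and $I(W;Z^N)\to0$.

*Proof.* See Appendix A for the converse and Appendix B for the direct part.

**Remark 1.**

- The right side of (2.3) equals $F(0)$, since at $r=0$ one can keep the best value of $Q$. The bound on $|\mathcal V|$ is Carathéodory's theorem applied to $p(\mathbf x)$.
- The converse allows $o(N)$ bits of leakage and $o(N)$ bits of common randomness, and the direct part needs neither. Weak and strong secrecy therefore have the same capacity.
- The proof uses degradedness only through $I(U';Y|U)\ge I(U';Z|U)$. Hence Theorem 1 also holds when the receiver is less noisy than the wiretapper for the joint input $\mathbf X$.

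**Corollary 1.** If the channel is degraded and the rows $p(\cdot|y)$ of the wiretap matrix are linearly independent, then $C_s(0)=C_{\rm nc}$.

*Proof.* The distribution of $Z$ determines that of $Y$. If $V$ is independent of $Z$, it is therefore independent of $Y$, and $\Phi(\mathbf X)=\Phi(\mathbf X|V)\le C_{\rm nc}$. A constant $V$ attains $C_{\rm nc}$. ∎

The hypothesis holds for almost every wiretap matrix with $|\mathcal Z|\ge|\mathcal Y|$. The same rank condition appears in the study of perfect privacy [14].

Let $C_{\rm ind}$ and $C_{\rm coop}$ be the maxima of $I(\mathbf X;Y)$ over independent inputs and over all inputs, respectively. An *erasure wiretapper* sees $Y$ with probability $1-\varepsilon$ and an erasure symbol otherwise.

**Corollary 2.** For an erasure wiretapper, $C_s(\infty)=\varepsilon C_{\rm coop}$, whereas
$$C_s(0)=\begin{cases}\varepsilon\, C_{\rm ind},&\varepsilon<1,\\ C_{\rm coop},&\varepsilon=1.\end{cases}$$
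There are MACs with $C_{\rm ind}<1.6$ and $C_{\rm coop}$ arbitrarily large, so the jump at $\varepsilon=1$ can be arbitrarily large.

*Proof.* Here $\Phi(\mathbf X)=\varepsilon I(\mathbf X;Y)$. Apply Corollary 1 when $\varepsilon<1$, and take $V=\mathbf X$ in (2.3) when $\varepsilon=1$.

For the last claim, let both inputs lie in $\{1,\dots,M\}$ with $M\ge2$. Let $Y=X_1$ if $X_1=X_2$, and $Y=0$ otherwise. Then $C_{\rm coop}=\log(M+1)$. For independent inputs put $u_j=\sqrt{p_{X_1}(j)p_{X_2}(j)}$, so that $\sum_j u_j\le1$. Since $t\log(1/t)<0.531$ on $[0,1]$,
$$H(Y)\le0.531+\sum_j2u_j\cdot u_j\log(1/u_j)<1.6 .\qquad∎$$

For a single transmitter, Wyner's formula is continuous in the channel. Discontinuities are known for arbitrarily varying wiretap channels [15], but here the channel is fixed and memoryless.

## III. Degraded MAC-WT with Limited Common Randomness

Throughout this section the channel is degraded, discrete and memoryless.

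**Theorem 2 (Inner bound).** $\mathcal R(R_0)$ contains the set $\mathcal R^{(i)}(R_0)$ of pairs satisfying
$$0\le R_e\le R\le I(\mathbf X;Y|Q),\qquad R_e\le\Phi(\mathbf X|Q),\qquad R_e\le R+R_0-I(V;Z|Q)$$
for some distribution with $X_1\to(Q,V)\to X_2$. In particular, $C_s(R_0)\ge F(R_0)$.

*Proof.* See Appendix B.

**Theorem 3 (Outer bound).** $\mathcal R(R_0)$ is contained in the set $\mathcal R^{(o)}(R_0)$ of pairs satisfying
$$0\le R_e\le R\le I(\mathbf X;Y|U),\qquad R_e\le\Phi(\mathbf X|U),$$
$$R_e\le R+R_0-I(\mathbf X;Z|U)+I(\mathbf X;Z|V)$$
for some $p(u,v,\mathbf x)$ with $X_1\to V\to X_2$.

*Proof.* See Appendix C.

**Theorem 4 (Matching cases).**

(a) For an arbitrary MAC with an erasure wiretapper, $\mathcal R(R_0)=\mathcal R^{(i)}(R_0)=\mathcal R^{(o)}(R_0)$ for all $R_0\ge0$.

(b) Suppose that all maximizers of $\Phi$ induce the same distribution of $Z$. Then $C_s(R_0)=C_s(\infty)$ if and only if
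$$R_0\ge\min\{I(V;Z):\ X_1\to V\to X_2,\ \ \Phi(\mathbf X)=C_s(\infty)\}. \tag{3.1}$$
The hypothesis holds whenever some symbol $z_0$ has $p(z_0|y)>0$ for every $y$.

*Proof.* See Appendix C.

**Remark 2.**

- The bound $C_s(R_0)\ge F(R_0)$ for $R_0>0$ is essentially that of [6, Theorem 3.1].
- For a degraded channel, every total rate in the region of [6] is at most $F(R_0)$. Their common auxiliary variable always satisfies the constraint in (2.2), and by (2.1) their prefix channels cannot raise the total rate above $\Phi(\mathbf X)$.
- The quantity in (3.1) is a variant of Wyner's common information [16], with $I(V;\mathbf X)$ replaced by the part of it that reaches the wiretapper.

**Theorem 5 (Neither bound is tight in general).** For every integer $d\ge8$ there are a degraded MAC-WT and a number $\gamma>0$ such that
$$C_s(7\gamma)=C_s(\infty),\qquad\text{but}\qquad F(R_0)<C_s(\infty)\ \text{ for all }R_0<d\gamma .$$
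For the same channel, $\mathcal R^{(o)}(0)\ne\mathcal R(0)$.

*Proof.* See Appendix D.

**Remark 3.**

- The region of [6] can be strictly smaller than the capacity region, even for a degraded channel and $R_0>0$.
- The uniqueness hypothesis in Theorem 4(b) cannot be dropped.
- Theorem 1 does not follow from Theorem 3, which is what conditioning on past outputs gives.

## IV. Binary and Gaussian Examples

### A. Degraded Binary Channels

The example of [5] has $Y=X_1X_2$ and a binary symmetric wiretap channel with crossover probability $p$. There $C_{\rm nc}=C_s(\infty)=h(p)$, where $h$ is the binary entropy function. The coupling of the encoders therefore has no effect on the secrecy capacity.

It does have an effect for the binary adder channel $Y=X_1+X_2\in\{0,1,2\}$. With an erasure wiretapper and $\varepsilon<1$, Corollary 2 gives $C_s(0)=1.5\varepsilon$, while $C_s(\infty)=\varepsilon\log3$.

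Sharing only the message can also give the full benefit of cooperation. Take the adder channel with $Z=Y\bmod2$, so that $\Phi=H(Y|Z)\le1$. A uniform bit $V=X_1=X_2$ makes $Z$ constant, and hence $C_s(0)=C_s(\infty)=1$. The value $1$ requires $Y$ to be uniform on $\{0,2\}$, which independent inputs cannot produce. Thus $C_{\rm nc}<1$.

### B. The Degraded Gaussian Channel

Let $Y=X_1+X_2+\xi$ and $Z=Y+\xi'$. The noises are independent centered Gaussians with variances $\sigma_1^2>0$ and $\sigma_2^2-\sigma_1^2>0$. The inputs satisfy $E\|X_k^N\|^2\le NP_k$, with $P_1,P_2>0$. Write $C(t)=\frac12\log(1+t)$, and for $\alpha\in[0,1]^2$ put
$$P_\alpha=P_1+P_2+2\sqrt{(1-\alpha_1)(1-\alpha_2)P_1P_2},\qquad P'_\alpha=\alpha_1P_1+\alpha_2P_2 .$$

**Theorem 6.** For this channel, $\mathcal R(R_0)$ is the union over $\alpha$ of the pairs satisfying
$$0\le R_e\le R\le C(P_\alpha/\sigma_1^2),\qquad R_e\le C(P_\alpha/\sigma_1^2)-C(P_\alpha/\sigma_2^2),$$
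$$R_e\le R+R_0-C(P_\alpha/\sigma_2^2)+C(P'_\alpha/\sigma_2^2).$$

*Proof.* See Appendix E.

When $R_0=0$ and $R_e=R$, the last inequality forces $\alpha=(1,1)$. The received power is then $P_1+P_2$, so there is no coherent combining gain.

### C. A Non-Degraded Binary Channel

Let both inputs be binary. At each time the receiver sees $(X_1,X_2)$ with probability $1/2$ and an erasure otherwise. The wiretapper sees $(\Theta,X_\Theta)$, where $\Theta$ is uniform on $\{1,2\}$.

**Theorem 7.** For this channel, $\frac12\min(R_0,1)\le C_s(R_0)\le2R_0$.

*Proof.* For the lower bound, use a fraction $\min(R_0,1)$ of the positions. On them encoder 1 sends uniform common random bits $K$. Encoder 2 sends $K\oplus c(W)$, where $c$ is an erasure code of rate close to $1/2$. The receiver decodes $W$, and the wiretapper sees uniform bits independent of $W$.

For the upper bound, let $S=(W,K)$ and let $E$ be the set of unerased positions. The inputs are independent given $S$, so
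$$I(S;Y^N)\le I(S;X_{1,E}|E)+I(S;X_{2,E}|E).$$
The set of positions at which the wiretapper sees encoder $k$ has the same distribution as $E$. Each term on the right is therefore at most $I(S;Z^N)\le I(W;Z^N)+H(K|W)$. Fano's inequality completes the proof. ∎

Wiese and Boche [6, Section 6.1] gave a channel on which their inner bound is zero unless the encoders confer. They noted that, lacking a converse, they could not conclude that conferencing is necessary. On the present channel it is necessary, because $C_s(0)=0$. A conference link of any positive rate is sufficient, because it can carry $K$.

## V. Conclusion

For degraded discrete memoryless channels, we have determined the secrecy capacity of encoders that share the message but not their randomness. With limited common randomness, we have determined the whole capacity-equivocation region for erasure wiretappers and for the degraded Gaussian channel.

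Two problems remain open. One is the whole region of a general degraded channel, where Theorem 5 shows that the inner bound must be enlarged. The other is a formula for $C_s(0)$ when the receiver is not less noisy than the wiretapper.

## Appendix A. Proof of the Converse Part of Theorem 1

Consider codes that achieve $(R,R_e)$ with rate $R_0$, and let $S=(W,K)$. Fano's inequality gives $H(W|Y^N)=o(N)$. Also,
$$I(S;Z^N)\le I(W;Z^N)+H(K|W)\le N(R-R_e+R_0)+o(N). \tag{A.1}$$

Fix an integer $m\ge1$. Keep $S$ fixed and run the encoders and the channel $m-1$ more times, with fresh private randomness and fresh noise. Let $G$ consist of the wiretapper's outputs in these extra runs. Thus the $m$ runs are conditionally i.i.d. given $S$.

**Lemma 1.** Let $\delta_m=\log\big(1+(|\mathcal Z|-1)/m\big)$. Then:

1. $X_1^N\to(S,G)\to X_2^N$;
2. $I(S;G,Z^N)\le m\,I(S;Z^N)$;
3. $I(S;Z_i|G)\le\delta_m$ for every $i$.

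*Proof.* Given $S$, the variables $X_1^N$, $X_2^N$ and $G$ are independent, which proves 1. The $m$ output sequences have joint entropy at most $mH(Z^N)$, and their joint entropy given $S$ is exactly $mH(Z^N|S)$. This proves 2.

For 3, let $\pi(z)=\Pr\{Z_i=z|S\}$. Let $n(z)$ be the number of extra runs whose $i$th output is $z$, and take Laplace's estimator
$$\hat\pi(z)=\frac{n(z)+1}{m-1+|\mathcal Z|}.$$
This is a probability distribution determined by $G$. Given $S$, the count $n(z)$ is binomial with parameters $(m-1,\pi(z))$ and is independent of $Z_i$. When $\pi(z)>0$,
$$E\Big[\frac1{n(z)+1}\,\Big|\,S\Big]=\frac{1-(1-\pi(z))^m}{m\,\pi(z)}\le\frac1{m\,\pi(z)} .$$
Entropy is at most cross entropy, so by Jensen's inequality
$$I(S;Z_i|G)=H(Z_i|G)-H(Z_i|S)\le E\log\frac{\pi(Z_i)}{\hat\pi(Z_i)}\le\log E\sum_z\frac{\pi(z)^2}{\hat\pi(z)}\le\delta_m .\qquad∎$$

We now expand the entropy of the message:
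$$H(W)=I(W;G,Z^N)+\big[I(W;Y^N|G)-I(W;Z^N|G)\big]+H(W|G,Y^N). \tag{A.2}$$
The first term is at most $mI(S;Z^N)$ by Lemma 1, and the last is $o(N)$. For the bracket, let $U_i=(G,Y^{i-1},Z_{i+1}^N)$. Then
$$\begin{aligned}
I(W;Y^N|G)-I(W;Z^N|G)&\overset{(a)}=\sum_i\big[I(W;Y_i|U_i)-I(W;Z_i|U_i)\big]\\
&\overset{(b)}=\sum_i\big[\Phi(\mathbf X_i|U_i)-\Phi(\mathbf X_i|U_i,W)\big]\\
&\overset{(c)}\le\sum_i\Phi(\mathbf X_i|G)\ \overset{(d)}\le\ NF(\delta_m).
\end{aligned}$$
Step (a) is the Csiszár–Körner sum identity [2]. Step (b) uses $(W,U_i)\to\mathbf X_i\to(Y_i,Z_i)$, and step (c) uses (2.1). For (d), let $J$ be an independent uniform time index, and take $Q=(G,J)$, $V=S$ and $\mathbf X=\mathbf X_J$. Parts 1 and 3 of Lemma 1 show that this choice is feasible in (2.2) with $r=\delta_m$.

Combining (A.1) and (A.2) and letting $N\to\infty$ gives
$$R\le m\,(R-R_e+R_0)+F(\delta_m)\qquad\text{for every }m\ge1 .$$
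If $R_e=R$ and $R_0=0$, the first term vanishes. Letting $m\to\infty$ gives $R\le F(0)$. ∎

## Appendix B. Proof of the Direct Part of Theorem 1 and of Theorem 2

### A. Coding Construction

Fix $p(q,v)p(x_1|q,v)p(x_2|q,v)$. An i.i.d. sequence $q^N$ is drawn as part of the codebook. All distributions and mutual informations in this appendix are conditioned on $Q$ or $q^N$, which we omit from the notation.

Write $X_0=V$, and for $j=0,1,2$ put
$$a_j=I(X_j;Y|X_0,\dots,X_{j-1}),\qquad b_j=I(X_j;Z|X_0,\dots,X_{j-1}).$$
Then $a_j\ge b_j$, $\sum_j a_j=I(\mathbf X;Y)$ and $\sum_j b_j=I(\mathbf X;Z)$.

Layer $j$ has an index $i_j=(m_j,l_j)$. Here $m_j$ consists of $\lceil Ns_j\rceil$ bits and $l_j$ consists of $\lceil Nr_j\rceil$ bits, all independent and uniform. Let $M=(m_0,m_1,m_2)$ and $L_j=2^{\lceil Nr_j\rceil}$.

Draw the sequences $v^N(i_0)$ i.i.d. from $p(v)$. For each $i_0$, draw the codewords $x_1^N(i_0,i_1)$ and $x_2^N(i_0,i_2)$ independently from $p(x_1|v)$ and $p(x_2|v)$ along $v^N(i_0)$. Encoder $k$ sends $x_k^N(i_0,i_k)$. Both encoders need $l_0$, but only encoder $k$ needs $l_k$.

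### B. Error Probability and Leakage

The receiver looks for index triples whose codewords are jointly typical with $Y^N$. Give each false triple a class $\mathcal A$. If $i_0$ is wrong, the class is $\{0,1,2\}$. Otherwise it is the set of layers whose index is wrong. By the packing lemma [17], with probability tending to one no triple of class $\mathcal A$ is typical, provided that
$$\sum_{j\in\mathcal A}(s_j+r_j)<\sum_{j\in\mathcal A}a_j . \tag{B.1}$$
For $\mathcal A=\{1\}$ we have used $a_1\le I(X_1;Y|V,X_2)$.

For the leakage we use the standard resolvability argument [18], [9]. For each of the four sets $\mathcal B\subseteq\{0,1,2\}$ that contain $0$, define
$$\Lambda_{\mathcal B}=\frac{p(Z^N|X_{\mathcal B}^N)}{p(Z^N)\prod_{j\in\mathcal B}L_j},$$
where $(X_0^N,X_1^N,X_2^N,Z^N)$ is i.i.d. Averaged over codebooks,
$$I(M;Z^N)\le E\log\Big(1-\frac1{L_0}+\sum_{\mathcal B}\Lambda_{\mathcal B}\Big). \tag{B.2}$$

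To see this, bound $I(M;Z^N)$ by the mean divergence of the output distribution given $M$ from the i.i.d. distribution $p(z^N)$. The output distribution is an average of $L_0L_1L_2$ channel likelihoods. Condition on the transmitted codewords and on $Z^N$, and use Jensen's inequality to move the expectation over the other codewords inside the logarithm. The terms with a different $l_0$ contribute $1-1/L_0$. The terms that agree with the transmitted indices exactly in the layers $\mathcal B$ contribute at most $\Lambda_{\mathcal B}$.

Each $\log\Lambda_{\mathcal B}$ is a constant plus a sum of $N$ i.i.d. terms. Since $I(X_2;Z|V)\le b_2$,
$$E\log\Lambda_{\mathcal B}\le N\sum_{j\in\mathcal B}(b_j-r_j). \tag{B.3}$$

### C. The Direct Part of Theorem 1

Here $Q$ is constant and $b_0=0$. For $\delta>0$ take
$$r_0=0,\qquad r_1=b_1+\delta,\qquad r_2=b_2+\delta,\qquad s_j=(a_j-b_j-3\delta)^+ .$$
Let $W=M$, and let encoder $k$ choose $l_k$ privately. No common randomness is used, and the rate is at least $\Phi(\mathbf X)-9\delta$.

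A false triple can change $M$ only if its class contains a layer with $s_j>0$. For such a class, the left side of (B.1) is at most the right side minus $\delta$. Hence the average of $P_e$ over codebooks tends to zero.

Since $L_0=1$ and $V$ is independent of $Z$, we have $\Lambda_{\{0\}}=1$. For $0<\rho\le1$, the inequality $\ln(1+t)\le t^\rho/\rho$ and the subadditivity of $t^\rho$ turn (B.2) into
$$I(M;Z^N)\le\frac{\log e}{\rho}\sum_{\mathcal B\ne\{0\}}E\Lambda_{\mathcal B}^{\rho}.$$
By (B.3), each of these three variables $\log\Lambda_{\mathcal B}$ has mean at most $-\delta$ per letter. For a sufficiently small fixed $\rho$, each term therefore tends to zero exponentially. So some sequence of codebooks has $P_e+I(W;Z^N)\to0$. ∎

### D. Proof of Theorem 2

For $\lambda\in[0,1]$ take $r_j=(b_j-\delta)^+$ and $s_j=\lambda(a_j-b_j-\delta)^+$. Each $s_j+r_j$ is either zero or at most $a_j-\delta$. Thus (B.1) holds for every class that contains a false triple, and the receiver decodes all indices.

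By (B.2), (B.3) and the finite variance of the log-likelihood ratios, the average leakage is at most
$$\log5+\sum_{\mathcal B}E(\log\Lambda_{\mathcal B})^+\le12\delta N+O(\sqrt N).$$
Markov's inequality gives codebooks with $P_e\to0$ and $I(M;Z^N)\le25\delta N$.

Let $W$ consist of $M$ and some of the bits of $l_0,l_1,l_2$, taken from $l_0$ first. The remaining bits of $l_0$ form $K$. For $k=1,2$, the remaining bits of $l_k$ are chosen privately by encoder $k$. We have $H(W|Z^N)\ge H(M|Z^N)$. Letting $\delta\to0$ shows that
$$(\sigma+u,\ \sigma)\in\mathcal R\big((I(V;Z)-u)^+\big)\quad\text{for }0\le\sigma\le\Phi(\mathbf X),\ \ 0\le u\le I(\mathbf X;Z).$$

Given $(R,R_e)$ as in the theorem, choose $u=\min\{R-R_e,\ I(\mathbf X;Z)\}$ and $\sigma=R-u$. The stated inequalities, together with $I(V;Z)\le I(\mathbf X;Z)$, give $R_e\le\sigma\le\Phi(\mathbf X)$ and $I(V;Z)-u\le R_0$. ∎

## Appendix C. Proof of Theorem 3 and Theorem 4

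### A. Proof of Theorem 3

Let $S=(W,K)$. Fano's inequality, degradedness and (A.1) give
$$\begin{aligned}
NR&\le I(\mathbf X^N;Y^N)+o(N),\\
NR_e&\le I(W;Y^N|Z^N)+o(N)\le I(\mathbf X^N;Y^N)-I(\mathbf X^N;Z^N)+o(N),\\
N(R-R_e+R_0)&\ge I(\mathbf X^N;Z^N)-I(\mathbf X^N;Z^N|S)-o(N).
\end{aligned} \tag{C.1}$$
The channel is memoryless and degraded, so
$$I(\mathbf X^N;Y^N)=\sum_iI(\mathbf X_i;Y_i|Y^{i-1},Z^{i-1})\le\sum_iI(\mathbf X_i;Y_i|Z^{i-1}),$$
$$I(\mathbf X^N;Z^N)=\sum_iI(\mathbf X_i;Z_i|Z^{i-1}),\qquad I(\mathbf X^N;Z^N|S)\le\sum_iI(\mathbf X_i;Z_i|S).$$

Take $U=(Z^{J-1},J)$, $V=(S,J)$ and $\mathbf X=\mathbf X_J$, with $J$ an independent uniform time index. Then $X_1\to V\to X_2$, and the claimed inequalities hold up to $o(1)$. They depend only on $p(u,\mathbf x)$ and $p(v,\mathbf x)$. Carathéodory's theorem bounds the alphabets of $U$ and $V$ separately while preserving $p(\mathbf x)$, and compactness then removes the $o(1)$ terms. ∎

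### B. Proof of Theorem 4

**(a)** For an erasure wiretapper, replacing $Y$ by $Z$ multiplies each mutual information below by $1-\varepsilon$. Take a point of $\mathcal R^{(o)}(R_0)$, and put
$$t=I(\mathbf X;Y|U),\qquad a=I(\mathbf X;Y),\qquad b=I(\mathbf X;Y|V).$$
Since $t,b\le a$, there is $\lambda\in[0,1]$ with $b+\lambda(a-b)=\max(t,b)$. Let $Q$ be $V$, independently erased with probability $\lambda$. Then $X_1\to(Q,V)\to X_2$ and
$$I(\mathbf X;Y|Q)=\max(t,b),\qquad\Phi(\mathbf X|Q)=\varepsilon\max(t,b),\qquad I(V;Z|Q)=(1-\varepsilon)(t-b)^+ .$$
If $t\ge b$, the inequalities of Theorem 2 are exactly those of Theorem 3. If $t<b$, the first two are weaker and the third follows from $R_e\le R$. So the point lies in $\mathcal R^{(i)}(R_0)$.

**(b)** Sufficiency follows from Theorem 2. For necessity, apply Theorem 3 with $R=R_e=C_s(\infty)$. Then $\Phi(\mathbf X|U)=C_s(\infty)$, so every $p(\mathbf x|u)$ maximizes $\Phi$. By (2.1), so does $p(\mathbf x)$. The hypothesis gives $I(U;Z)=0$, and therefore
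$$R_0\ge I(\mathbf X;Z|U)-I(\mathbf X;Z|V)=I(V;Z)-I(U;Z)=I(V;Z).$$

Finally, suppose that $p(z_0|y)>0$ for all $y$. Let a fair bit $U$ select one of two maximizers. Then $I(U;Y|Z)=\Phi(\mathbf X)-\Phi(\mathbf X|U)=0$, so $p(y|u,z_0)$ does not depend on $u$. As a function of $y$, $p(y|u)$ is proportional to $p(y|u,z_0)/p(z_0|y)$. The two maximizers therefore induce the same distribution of $Y$, and hence of $Z$. ∎

## Appendix D. Proof of Theorem 5

### A. The Channel

Let $\theta=1/(d+1)$. Choose a prime power $\ell\ge3d+4$, and let $\mathbb F$ be the field with $\ell^2$ elements. In this appendix logarithms are to the base $|\mathbb F|$. We prove the theorem with $\gamma=\theta$ in these units.

Encoder $k$ sends $X_k=(A_k,B_k,C_k)\in\mathbb F^d\times\mathbb F^d\times\mathbb F$. If $(A_1,C_1)\ne(A_2,C_2)$, both outputs equal a fixed failure symbol. Otherwise we say that the inputs *agree*. We then write $(A,C)$ for the common value and put
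$$B=B_1+B_2,\qquad D=C+\langle A,B\rangle,\qquad T=(B,D),$$
where $\langle\cdot,\cdot\rangle$ is the standard bilinear form. In this case the channel draws an independent state and reports it to both parties, together with the following values.

| State | Probability | Receiver sees | Wiretapper sees |
|---|---|---|---|
| 0 | $1-2\theta$ | $T$ | $T$ |
| 1 | $\theta$ | $T,A,B_1$ | $T$ |
| 2 | $\theta$ | $T,B_1$ | $T,B_1$ |

Here $Z$ is a function of $Y$, and $Y$ is a function of $(\mathbf X,Z)$. So the channel is degraded, and
$$\Phi(\mathbf X)=H(Y|Z)=\theta\,\Pr\{\text{agree}\}\,H(A,B_1|T,\text{agree})\le2d\theta .$$
Equality holds exactly when the inputs agree almost surely and $(A,B_1)$ is uniform and independent of $T$. Independent uniform $A,C,B_1,B_2$ have this property. Hence $C_s(\infty)=2d\theta$.

### B. The Single-Letter Scheme Needs Rate $d\theta$

Suppose that $X_1\to V\to X_2$ and $\Phi(\mathbf X)=2d\theta$. The pairs $(A_1,C_1)$ and $(A_2,C_2)$ are equal and are independent given $V$. So $(A,C)$ is a function of $V$. From the table,
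$$I(V;Z)=I(V;T)+\theta\,I(V;B_1|T). \tag{D.1}$$

For $a\in\mathbb F^d$ let $\psi(a)=H(D-\langle a,B\rangle)$. Since $A$ is uniform and independent of $T$, and $C=D-\langle A,B\rangle$,
$$I(V;T)\ge I(C;T|A)=H(C|A)=|\mathbb F|^{-d}\sum_a\psi(a).$$
Let $e_0=0$ and let $e_1,\dots,e_d$ be the unit vectors. For each $a$, the $d+1$ variables $D-\langle a+e_j,B\rangle$ determine $B$. Thus $\sum_{j=0}^d\psi(a+e_j)\ge H(B)$. Averaging over $a$ gives
$$I(V;T)\ge\theta H(B). \tag{D.2}$$

Next, $B_1$ and $B_2$ are independent given $V$, so $H(B_1|V)=H(B|V,B_2)\le H(B)$. Hence
$$I(V;B_1|T)=d-H(B_1|V,T)\ge d-H(B). \tag{D.3}$$

Equations (D.1)–(D.3) give $I(V;Z)\ge d\theta$. If $\Phi(\mathbf X|Q)=2d\theta$, this argument applies for each value of $Q$. The maximum in (2.2) is attained, so $F(R_0)<2d\theta$ for all $R_0<d\theta$.

### C. Algebraic Codes Need Rate at Most $7\theta$

We use two published facts.

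- Over $\mathbb F$ there is a sequence of function fields with genus $g\to\infty$ and $n+1$ rational places, where $n/g\to\ell-1$ [19].
- By the Riemann–Roch theorem, a divisor $\Delta$ of degree at least $2g-1$ satisfies $\dim L(\Delta)=\deg\Delta+1-g$ [20].

Call the places $\mathfrak p_0,\dots,\mathfrak p_n$. Put $t=\lceil3\theta n\rceil$ and $\mu=t+2g-1$. Let $\mathcal C_1,\mathcal C_2\subseteq\mathbb F^n$ be the codes obtained by evaluating $L(\mu\mathfrak p_0)$ and $L(2\mu\mathfrak p_0)$ at $\mathfrak p_1,\dots,\mathfrak p_n$. They have three properties.

1. Any $j\le t$ coordinates of a uniform word of $\mathcal C_1$ are independent and uniform. Indeed, by Riemann–Roch, requiring zeros at those $j$ places lowers the dimension by exactly $j$.
2. The coordinatewise product of two words of $\mathcal C_1$ lies in $\mathcal C_2$.
3. $\dim\mathcal C_2\le2t+3g-1\le(7\theta+o(1))n$, because $3/(\ell-1)\le\theta$.

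Regard $n$ channel uses as one letter, and view $A^n,B_1^n,B_2^n$ as $d\times n$ matrices. Choose all their rows independently and uniformly from $\mathcal C_1$. Choose $C^n$ independently and uniformly from $\mathcal C_2$. Let $V=(A^n,C^n)$, so that the two inputs are independent given $V$.

By property 2, the vector $(\langle A_i,B_i\rangle)_{i\le n}$, formed from the columns of $A^n$ and $B^n$, lies in $\mathcal C_2$. Therefore $D^n$ is uniform on $\mathcal C_2$ and independent of $(A^n,B_1^n,B_2^n)$. Since $\mathcal C_1$ is linear, $A^n$, $B_1^n$, $B^n$ and $D^n$ are mutually independent.

The variable $V$ is independent of $(B_1^n,B^n)$. Hence
$$I(V;Z^n)\le I(V;B_1^n,B^n,D^n)\le H(D^n)\le(7\theta+o(1))n .$$

Let $E_1$ and $E_2$ be the sets of times with states 1 and 2. Suppose that $|E_1|+|E_2|\le t$. By property 1, the $2d|E_1|$ entries of $A^n$ and $B_1^n$ at the times in $E_1$ are then jointly uniform given $Z^n$. This event has probability tending to one, so
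$$\Phi(\mathbf X^n)=H(Y^n|Z^n)\ge(2d\theta-o(1))n .$$

Apply Theorem 2 to the $n$-letter channel, divide the rates by $n$, and let $n\to\infty$. The set of achievable triples is closed, so $C_s(7\theta)=2d\theta$.

### D. The Outer Bound

Take $A,C,B_1,B_2$ independent and uniform, with $U=T$ and $V=(A,C)$. Then
$$\Phi(\mathbf X|U)=2d\theta,\qquad I(\mathbf X;Z|U)=d\theta,\qquad I(\mathbf X;Z|V)\ge H(B|V)=d .$$
So $(2d\theta,2d\theta)\in\mathcal R^{(o)}(0)$. By Theorem 1 and Subsection B, however, $C_s(0)=F(0)<2d\theta$. ∎

## Appendix E. Proof of Theorem 6

**Achievability.** Let $V\sim\mathcal N(0,1)$ and $X_k=\sqrt{(1-\alpha_k)P_k}\,V+X_k'$, where $X_k'\sim\mathcal N(0,\alpha_kP_k)$ and $V,X_1',X_2'$ are independent. With $Q$ constant, the inequalities of Theorem 2 become those of Theorem 6.

The proof in Appendix B applies with weak typicality, since the log-likelihood ratios have finite variance. To meet the power constraints, first use powers slightly below $P_1$ and $P_2$. The average powers of the random codebooks converge in probability to these values.

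**Converse.** We use the entropy power inequality as in [3], [7]. Let $S=(W,K)$, and define $\alpha_k\in[0,1]$ by
$$N\alpha_kP_k=E\big\|X_k^N-E[X_k^N|S]\big\|^2 .$$
Conditional independence and the Cauchy–Schwarz inequality give
$$E\langle X_1^N,X_2^N\rangle=E\big\langle E[X_1^N|S],E[X_2^N|S]\big\rangle\le N\sqrt{(1-\alpha_1)(1-\alpha_2)P_1P_2}.$$
So $E\|X_1^N+X_2^N\|^2\le NP_\alpha$, and $I(\mathbf X^N;Y^N)=NC(t/\sigma_1^2)$ for some $t\in[0,P_\alpha]$. The entropy power inequality gives $I(\mathbf X^N;Z^N)\ge NC(t/\sigma_2^2)$. The conditional variances of the inputs add, so $I(\mathbf X^N;Z^N|S)\le NC(P'_\alpha/\sigma_2^2)$.

Substituting in (C.1) gives the three inequalities of the theorem, up to $o(1)$, with $t$ in place of $P_\alpha$. There are two cases.

- If $t\ge P_1+P_2$, increase $\alpha_1$ until $P_\alpha=t$. This can only increase $P'_\alpha$, so the inequalities still hold.
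- If $t<P_1+P_2$, take $\alpha=(1,1)$. The first two bounds are increasing in $t$, and the third becomes $R_e\le R+R_0$, which always holds.

Passing to a subsequence along which $\alpha$ converges completes the proof. ∎
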